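# The Price of Decentralization on Long Deadline-Constrained Routes with Unit-Capacity Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a single flow that generates one packet per slot and sends its packets, uncoded, over $L$ identical links. Each attempt succeeds independently with probability $p\in(0,1)$, and a packet counts only if it is delivered within $\gamma L$ slots, where $\gamma>1/p$. Singh and Kumar showed that a decentralized policy is exactly optimal when nodes are limited only in their average number of transmissions. We impose the hard limit of one transmission per node per slot, and ask what decentralization then costs as $L\to\infty$. The maximum throughput falls short of $(p\gamma-1)/(\gamma-1)$ by a term asymptotic to a constant times $(\log L/L)^{2/3}$. We find this constant in closed form for centralized policies, for decentralized policies, and for nodes that see any fixed fraction of the route ahead of them. Decentralization multiplies it by the cube root of the ratio between the speed of a lone packet and the speed of a congestion wave.

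Although all packets have the same relative deadline, Earliest Deadline First has a strictly larger constant, even with optimal dropping. The optimal constant is attained by carrying a thin stream of low-priority packets and deciding partway along the route which of them to keep.

## I. Introduction

This paper concerns packets that must cross a long chain of unreliable links before a deadline. Singh and Kumar [1] showed that such networks can be scheduled optimally without any exchange of state, provided that each node is limited only in its average number of transmissions. They regard this limit as a relaxation of a hard per-slot limit, justified when capacities are large. We look at the opposite situation, in which the capacity is one packet per slot and the route is long. How much throughput do the nodes then lose by not seeing the rest of the network? How much do they lose by using Earliest Deadline First (EDF), the benchmark of [1]?

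We answer both questions for one flow, with one packet per slot, on $L$ links of reliability $p$ with relative deadline $\gamma L$. Under the average constraint the optimal throughput tends to $p$. Under the hard constraint we show that it is

$$
C-(1+o(1))\,\kappa\,\theta^{1/3}\Big(\frac{\log L}{L}\Big)^{2/3},\qquad C=\frac{p\gamma-1}{\gamma-1}<p .
$$

The constant $\kappa$ depends only on $p$ and $\gamma$. The class of policies enters through $\theta$. With $\beta=1+p(1-p)/(p-C)^2$, its values are as follows.

| | Decentralized | Centralized |
|---|---|---|
| EDF with optimal dropping | $1$ | $\gamma/\beta$ |
| Any service order | $p/(2p-C)$ | $1/\big((2p-C)\beta\big)$ |

Informally, the reason is this. A lone packet needs $1/p$ slots per hop, a packet in a stream of rate $C$ needs $\gamma$, and a congestion wave needs $\beta$. Since $\gamma<\beta$, the packets generated in the $(\beta-\gamma)L$ slots after a wave leaves the source must overtake that wave in order to be on time. The number that can do so fluctuates on the scale $L^{1/3}$. About $L^{1/3}$ independent waves are under way at once, and the worst of them falls short by order $L^{1/3}(\log L)^{2/3}$. A policy must leave a margin of this size for the part of each wave's journey that it has not seen when it commits to its packets. That part is the fraction $\theta$.

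EDF in effect commits at the source. A low-priority packet, however, drifts along with the waves and overtakes almost none of them, so dropping it later wastes almost nothing. The decision about it can wait until the last point from which it could still arrive on time at top priority. This is why serving a younger packet before an older one can help.

The results are asymptotic. They concern a single flow with identical links, and the model has no interference or coding.

## II. System Model

The route has nodes $1,\dots,L+1$, and link $k$ joins node $k$ to node $k+1$. In each slot $t=1,2,\dots$ one packet is generated at node 1. We call it packet $t$, and say that it crosses link 0 in slot $t$. A packet that has crossed link $k-1$ can be attempted on link $k$ from the next slot on.

Each node attempts at most one packet per slot. An attempt on link $k$ in slot $t$ succeeds if $\omega(k,t)=1$, where the $\omega(k,t)$, $(k,t)\in\mathbb Z^2$, are independent Bernoulli variables with mean $p\in(0,1)$. After a failure the packet stays where it is. Buffers are unlimited, and a node may idle or drop packets at will.

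Fix $\gamma>1/p$ and let $D=\lfloor\gamma L\rfloor$. Packet $t$ is *timely* if it crosses link $L$ by slot $t+D$. Otherwise it expires then. The throughput of a policy is
$$\liminf_{T\to\infty}\frac1T\,\mathbb E\,\#\{\text{timely packets among }1,\dots,T\}.$$

A policy has *range* $\alpha\in[0,1]$ if the decisions of node $k$ in slot $t$ depend only on a common random seed, independent of $\omega$, and on the $\omega(k',t')$ with $k'\le k+\alpha L$ and $t'<t$. Range 1 covers all centralized policies. Range 0 allows any amount of information from upstream, but none from downstream. It includes the *local* policies, in which a node uses only the clock, the generation and arrival times of the packets it has received, and the outcomes of its own attempts.

A policy is an *EDF policy* if each node, whenever it transmits, transmits its oldest packet. Idling and dropping remain unrestricted. Let $q_\alpha(L)$ be the supremum of the throughput over policies of range $\alpha$, and $q^{\rm EDF}_\alpha(L)$ the supremum over EDF policies of range $\alpha$.

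For comparison, suppose as in [1] that a node may make one attempt per slot on average. Let the source attempt each packet once, and let every other node attempt each packet until it succeeds or expires. This meets the constraints, and its throughput is exponentially close to the upper bound $p$.

Besides $C$ and $\beta$, we use the constants

$$
u=\beta-\gamma=\frac{C(1-p)}{(p-C)^2},\qquad
\sigma=\frac{\big(p(1-p)C^2(1-C)^2\big)^{1/3}}{p-C},\qquad
\kappa=\frac{\sigma}{4^{2/3}u},
$$

$$
y^\star=\frac{\gamma-1/p}{\beta-1/p}=\frac{p-C}{2p-C},\qquad
\bar\alpha=\min\{\alpha,u/\beta\}.
$$

They satisfy $\gamma=(1-C)/(p-C)$ and

$$\gamma=\beta y^\star+(1-y^\star)/p. \tag{1}$$

To treat both classes together, we put $y=y^\star$ for general policies and $y=0$ for EDF policies, and set

$$\theta=1-y-\bar\alpha .$$

By (1), $\theta\ge(1-y^\star)/(p\beta)>0$.

Throughout, $L$ is large, $U=\lfloor\beta L\rfloor-D=uL+O(1)$, and

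$$
\ell=\log L,\quad h=L^{1/3}\ell^{1/2},\quad \lambda=L^{1/3}\ell,\quad w=L^{2/3}\ell,\quad \varphi(d)=\min\{d^2/L,\,|d|\}.
$$

Logarithms are natural. Implied constants may depend on $p,\gamma,\alpha$ and on parameters that are held fixed as $L\to\infty$. Events hold *with overwhelming probability* (w.o.p.) if their failure probabilities are uniformly smaller than every power of $L$. Polynomially many such events hold together w.o.p.

## III. Previous Works

Reference [2] proves that truncating the relaxed policy loses a fraction $O(N^{-1/2})$ of the throughput when capacities and arrivals are multiplied by $N$. Reference [3] gives near-optimal policies under hard constraints when link capacities are large enough, and [4] obtains exponentially small gaps for the analogous bandit relaxation under stability and non-degeneracy assumptions. These results rely on large capacity.

The closest work in our regime is [5], which finds the speed of a packet stream forwarded in order over a long cascade of erasure links. In our notation the speed at rate $q$ is $(p-q)/(1-q)$, as the stationary law of [6] also suggests. It equals $1/\gamma$ at $q=C$, so the first-order term $C$ is not new. The authors of [5] remark that out-of-order forwarding may improve performance. We know of no earlier determination of the second-order term of the optimal throughput, even in order of magnitude, or of its dependence on information and service order.

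Our tools come from the study of uncontrolled queues in series. Their connection with last-passage percolation is classical [7], and the cuts of Section IV form the first-passage model of [8]. We use the limit theorem of [9] and the tail bound of [10]; see [11] for Tracy–Widom laws for batch latency. Lemma 2 is a Bernoulli version of an identity of Rains, proved by the method of [12]. The device in Lemma 3(e) and the chaining in Lemma 4 are standard; see [13] and [14], respectively. The factor $(\frac14\log L)^{2/3}$ arises for a similar reason in the law of fractional logarithm of [15]. That low-priority particles follow waves is well known for exclusion processes [16]. What we add is a bound that holds for all causal policies, and a policy that meets it.

## IV. Characterizing the Route by Its Cuts

For $i<j$, a *cut* from $(i,s)$ to $(j,t)$ is a sequence of integers $s=t_i<t_{i+1}<\dots<t_j=t$. Its *capacity* is

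$$\sum_{k=i+1}^{j}\ \sum_{\tau=t_{k-1}+2}^{t_k}\omega(k,\tau). \tag{2}$$

Let $S_{ij}(s,t)$ be the least capacity of such a cut, or $+\infty$ if $t-s<j-i$.

**Lemma 1.** *(a) Fix a cut. Under any policy, consider the packets that have not crossed link $i$ by slot $t_i$ but have, for some $k$, crossed link $k$ by slot $t_k$. Their number is at most the capacity of the cut.*

*(b) Suppose that a class of packets has priority at nodes $i+1,\dots,j$, that these nodes do not idle while holding such a packet, and that none is dropped there. Let $N_k(t)$ be the number that have crossed link $k$ by slot $t$. Then*

$$N_j(t)=\min_s\,\{N_i(s)+S_{ij}(s,t)\}, \tag{3}$$

*and some minimizer satisfies $s\ge\min(t,0)-(j-i)$.*

*Proof.* (a) Take the least such $k$. The packet crosses link $k-1$ after slot $t_{k-1}$, so it crosses link $k$ in one of the slots $t_{k-1}+2,\dots,t_k$. Different packets use different terms of (2).

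(b) Part (a) gives "$\le$". The counts vanish for $t\le0$ and obey
$$N_k(\tau)=\min\{N_k(\tau-1)+\omega(k,\tau),\ N_{k-1}(\tau-1)\}.$$
Start from $t_j=t$. Given $t_k$, let $t_{k-1}+1$ be the last slot $\tau\le t_k$ with $N_k(\tau)=N_{k-1}(\tau-1)$. Then $N_k(t_k)-N_{k-1}(t_{k-1})$ equals the inner sum in (2), and $t_{k-1}\ge\min(t_k,0)-1$. ∎

Let $G(k,m)$ be the largest weight of an up-right path from $(1,1)$ to $(k,m)$, where the site weights are independent and geometric on $\{1,2,\dots\}$ with mean $1/p$. This is the time that $k$ waiting packets need to cross $m$ links [7].

Place infinitely many packets at node $i+1$ at the end of slot $s+1$. By (3), the number that cross link $j$ by slot $t\ge s+j-i$ is $\min_{s'\le s}S_{ij}(s',t)$. This equals $S_{ij}(s,t)$, since replacing each $t_k$ by $\max(t_k,s+k-i)$ does not increase (2). Hence

$$\mathbb P\big(S_{ij}(s,t)\ge k\big)=\mathbb P\big(G(k,j-i)<t-s\big). \tag{4}$$

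### A. Wave Time

We say that slot $s+\lfloor\beta k\rfloor$ has *wave time* $s$ at link $k$, and write $N_k[s]=N_k(s+\lfloor\beta k\rfloor)$. The deadline of packet $t$ is wave time $t-U$ at link $L$. Define the centred capacity

$$F_{ij}(s,s')=S_{ij}\big(s+\lfloor\beta i\rfloor,\ s'+\lfloor\beta j\rfloor\big)-C(s'-s)-Cu(j-i).$$

Joining cuts gives

$$F_{ik}(s,s'')\le F_{ij}(s,s')+F_{jk}(s',s''). \tag{5}$$

Since $|F_{ij}(s,s)|=O(j-i)$, bounds on $F_{ij}(s,s)$ that hold w.o.p. also hold in expectation, up to $o(1)$.

## V. The Fluctuations of a Cut

We need two published results. Put

$$G_0(k,m)=\frac{k+m+2\sqrt{(1-p)km}}{p},$$

$$G_1(k,m)=\frac{(1-p)^{1/6}}{p\,(km)^{1/6}}\big(\sqrt k+\sqrt{(1-p)m}\big)^{2/3}\big(\sqrt m+\sqrt{(1-p)k}\big)^{2/3}.$$

- **Limit law** [9, Theorem 1.2]. Fix $\rho\ge1$, and let $k,m\to\infty$ with $k=\lfloor\rho m\rfloor$ or, by symmetry, $m=\lfloor\rho k\rfloor$. Then $(G-G_0)/G_1$ converges in law to the GUE Tracy–Widom distribution $\Phi$. This distribution is continuous, and $-\log(1-\Phi(x))\sim\frac43x^{3/2}$ as $x\to\infty$.
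- **Lower tail** [10, Theorem 1.1]. For $k/m$ in a compact subset of $(0,\infty)$, there are $c_0,x_0,\delta_0>0$ such that $\mathbb P(G\le G_0-xG_1)\le e^{-c_0x^3}$ for all large $m$ and all $x_0\le x\le\delta_0m^{2/3}$.

Substitution shows that at $k=Cum$,

$$G_0=\beta m,\qquad \partial G_0/\partial k=1/C,\qquad G_1=\sigma m^{1/3}/C. \tag{6}$$

The opposite tail comes from an exponential moment. For $\eta<\log\frac p{1-p}$, let

$$a(\eta)=\frac{e^\eta}{1+e^\eta},\qquad z(\eta)=\frac{1-p}{p}e^\eta,\qquad g(\eta)=\frac z{1-z}=\frac{a(1-p)}{p-a}.$$

**Lemma 2.** *Let $m=j-i\ge1$, $n=t-s-m\ge0$ and $\eta_1<\eta_2<\log\frac p{1-p}$. Then*

$$\mathbb E\,e^{-(\eta_2-\eta_1)S_{ij}(s,t)}\le\exp\Big(-\int_{\eta_1}^{\eta_2}\big(n\,a(\eta)-m\,g(\eta)\big)\,d\eta\Big).$$

*Proof.* Write $\mu=\eta_2-\eta_1$. Let $M(0,\nu)$ be the partial sums of Bernoulli variables with mean $a(\eta_2)$. Let $M(k,0)=-(Q_1+\dots+Q_k)$, where each $Q_k$ is geometric on $\{0,1,\dots\}$ with ratio $z(\eta_1)$. Take all these variables independent of each other and of $\omega$. For $k,\nu\ge1$ put

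$$M(k,\nu)=\min\{M(k,\nu-1)+\omega(i+k,s+k+\nu),\ M(k-1,\nu)\}.$$

Applying this recursion along a cut, at the points $(k,\,t_{i+k}-s-k)$, gives $M(m,n)\le S_{ij}(s,t)$.

In each cell, the recursion maps the increments
$$Q=M(k-1,\nu-1)-M(k,\nu-1),\qquad I=M(k-1,\nu)-M(k-1,\nu-1)$$
to the increments $Q'=(Q+I-\omega)^+$ and $I'=\min(Q+I,\omega)$ on the opposite sides. Suppose $Q$ and $I$ are independent, with parameters $z$ and $a$ belonging to the same $\eta$. Then $p(1-a)z=a(1-p)$, so $\mathbb P(Q+I=x+1)=(1-z)z^xa/p$ for $x\ge0$. It follows that $(Q',I')$ has the law of $(Q,I)$. Therefore, if both boundaries have parameter $\eta_2$, induction over the cells shows that $M(m,n)-M(m,0)$ is binomial with parameters $n$ and $a(\eta_2)$.

The factor $e^{-\mu M(m,0)}$ tilts the $Q_k$ from $\eta_1$ to $\eta_2$. Hence

$$\mathbb E\,e^{-\mu M(m,n)}=\Big(\frac{1-z(\eta_1)}{1-z(\eta_2)}\Big)^m\Big(\frac{1+e^{\eta_1}}{1+e^{\eta_2}}\Big)^n,$$

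which is the right side of the claim. ∎

Let $m_0=\lfloor L/\ell^2\rfloor$, and let $\bar s$ denote $s$ rounded down to a multiple of $\lfloor m_0^{2/3}\rfloor$.

**Lemma 3.** *There is a $c>0$ for which the following hold. Here $m=j-i\in[1,2L]$, $d=s'-s$ and $F=F_{ij}(s,s')$.*

*(a) If $0<\mu\le L^{-1/4}$, then $\mathbb E\,e^{\mu(c\varphi(d)-F)}\le2e^{\sigma^3m\mu^3/12}$. Consequently, if $\bar m\ge m$ is of order $L$ and $0<x=O(\ell)$, then*

$$\mathbb P\big(F\le c\varphi(d)-x\sigma\bar m^{1/3}\big)\le2e^{-\frac43x^{3/2}}. \tag{7}$$

*(b) W.o.p. $F\ge c\varphi(d)-\lambda$.*

*(c) If $m\ge\sqrt L$ and $|d|\le m^{2/3}$, then w.o.p. $F\le m^{1/3}\ell^{1/2}$.*

*(d) For each $\delta>0$ there is a $\delta'>0$ such that w.o.p. $S_{ij}(s,t)\ge\delta'L$ if $t-s\ge m/p+\delta L$.*

*(e) W.o.p. $F\ge F_{i-m_0,\,j+m_0}(\bar s,\bar s')-L^{1/3}$.*

*Proof.* (a) We may assume that $F$ is finite. Define $\eta_0$ by $a(\eta_0)=C$, and let $f=(\beta-1)a-g-Cu$. Differentiation gives $f(\eta_0)=f'(\eta_0)=0$ and $f''(\eta_0)=-2\sigma^3$. In Lemma 2 we have $n=(\beta-1)m+d+O(1)$, so near $\eta_0$,

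$$na-mg-Cd-Cum=mf+d\,(a-C)+O(1).$$

Average this over the interval of length $\mu$ centred at $\eta_0+v$, where $v=c_1\operatorname{sgn}(d)\min(|d|/L,1)$. The result is

$$-\frac{m\sigma^3\mu^2}{12}+d\big(a(\eta_0+v)-C\big)+O\big(Lv^2+L\mu^4+|d|\mu^2+1\big).$$

The second term is at least a constant times $c_1\varphi(d)$, whereas $Lv^2\le c_1^2\varphi(d)$. Also $L\mu^4\le1$, and $|d|\mu^2\le|d|/\sqrt L\le c_1^2\varphi(d)+c_1^{-2}$. For a small fixed $c_1$ the average is therefore at least $c\varphi(d)-m\sigma^3\mu^2/12-O(1)$. Lemma 2 now gives the moment bound. Markov's inequality with $\mu=2\sqrt x/(\sigma\bar m^{1/3})$ gives (7).

(b) Apply (7) with $\bar m=2L$ and $x$ of order $\ell$.

(c) Let $k=\lceil Cd+Cum+m^{1/3}\ell^{1/2}\rceil$. By (4), the failure probability is at most $\mathbb P(G(k,m)\le\beta m+d+1)$. By (6) and Taylor's formula,
$$G_0(k,m)=\beta m+d+m^{1/3}\ell^{1/2}/C+O(m^{1/3}).$$
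The lower tail bound makes the probability $\exp(-\Omega(\ell^{3/2}))$.

(d) Here $n\ge m(1-p)/p+\delta L$, so $na-mg\ge a\delta L/2$ whenever $a$ is small enough. Apply Lemma 2 on a fixed unit interval of such $\eta$, and use Markov's inequality.

(e) Extend the cut by $m_0$ links at each end and use (5). By (c), the two extensions add at most $2m_0^{1/3}\ell^{1/2}\le L^{1/3}$. ∎

We next show that among the waves that leave within $L/\ell$ slots of each other, one has unusually small capacity.

**Lemma 4.** *Let $m=j-i$, and suppose that $m/L$ tends to a limit in $(0,1)$. Then*

$$\mathbb E\min_{0\le s\le L/\ell}F_{ij}(s,s)\le-(1-o(1))\,\sigma m^{1/3}(\ell/4)^{2/3}.$$

*Proof.* Fix a small $\delta>0$ and a large $x$. Put $I=-\log(1-\Phi(x))$ and $n=\lfloor(1-\delta)\ell/(3I)\rfloor$. Choose integers $m'=(1-\delta)m/n+O(1)$ and $k=Cum'+O(1)$ to which the limit law applies, and let $d=\lfloor x\sigma m'^{1/3}/C\rfloor$.

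Consider a stretch of $m'$ links, crossed from wave time $s$ to wave time $s+d$. By (4), (6) and the limit law, its least capacity is below $k$ with probability $e^{-I+o(1)}$. Its centred capacity is then at most $-x\sigma m'^{1/3}+O(1)$.

Chain $n$ such stretches. They are independent. Return from wave time $nd$ to wave time 0 over the remaining $\delta m+O(\ell)$ links, which by Lemma 3(c) adds at most $h$ w.o.p. Thus

$$\mathbb P\big(F_{ij}(0,0)\le-H_1\big)\ge L^{-(1-\delta)/3-o(1)},\qquad H_1=nx\sigma m'^{1/3}-2h .$$

Suppose a minimizing cut has wave time $s$, with $|s|>w$, at an intermediate link $k'$. By Lemma 3(b), w.o.p. this forces
$$F_{ij}(0,0)=F_{ik'}(0,s)+F_{k'j}(s,0)\ge2c\varphi(w)-2\lambda>0 .$$
So the probability bound remains true if we admit only cuts whose wave times all lie in $[-w,w]$.

Translates of this restricted event by multiples of $3\lceil w\rceil$ are independent, and order $L^{1/3}/\ell^2$ of them fit in $[0,L/\ell]$. Hence w.o.p. one of them occurs. Finally,
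$$H_1\sim(1-\delta)\,\sigma m^{1/3}\,x\,\big(\ell/(3I)\big)^{2/3}.$$
Let $x\to\infty$, so that $3I\sim4x^{3/2}$, and let $\delta\to0$. ∎

## VI. The Upper Bound

A policy can respond to a cut of small capacity by dropping packets before they reach it. The proof below shows that packets dropped too late have already used up as much capacity on other cuts.

**Lemma 5.** *Uniformly over the policies of range $\alpha$ in either class, the throughput is at most $C-(1-o(1))\kappa\theta^{1/3}(\ell/L)^{2/3}$.*

*Proof.* Fix a small $\epsilon>0$, and put

$$i_0=\lfloor(y+\epsilon)L\rfloor,\quad i_1=i_0+\lfloor(\bar\alpha+\epsilon)L\rfloor,\quad n_1=\lfloor\epsilon^2L\rfloor,\quad n_2=\lfloor L/\ell\rfloor .$$

Call packet $t$ *committed* if it crosses link $i_0$ by wave time $t-n_1$. For an interval of generation times, let $X$ count the timely packets and $Y$ the committed ones. Let $R$ count those that are committed but not timely, and $R'$ those that are timely but not committed. Then $X=Y-R+R'$.

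Choose a sequence $T\to\infty$ along which $\mathbb EX(0,T]/T$ and the three analogous ratios converge. Call the limits $\bar X,\bar Y,\bar R,\bar R'$. The throughput is at most $\bar X$.

Apply Lemma 1(a) to the best cut that has wave time $s$ at links $0,i_0,i_1$ and $L$. A timely packet from $(s,s+U]$ has crossed link $L$ by wave time $s$. A committed packet from $(s,s+n_1]$ has crossed link $i_0$ by wave time $s$. Hence

$$X(s,s+U]+R(s,s+n_1]\le CuL+F_{0i_0}(s,s)+F_{i_0i_1}(s,s)+F_{i_1L}(s,s). \tag{8}$$

Let $J$ be the smallest minimizer of $F_{i_1L}(s+J,s+J)$ over $0\le J\le n_2$, and apply (8) at $s+J$. Since $n_2\le n_1$, the left side is at least

$$Y(s+J,\,s+J+U]-R(s+n_1,\,s+n_1+U]+R'(s+n_2,\,s+U].$$

We claim that $J$ is independent of the set of committed packets in $(s,s+n_2+U]$. That set is determined by the seed and the $\omega(k,\tau)$ with
$$k\le i_0+\alpha L\quad\text{and}\quad\tau\le s+n_2+U+\beta i_0 .$$
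The variable $J$ is determined by the $\omega(k,\tau)$ with
$$k>i_1\quad\text{and}\quad\tau>s+\lfloor\beta i_1\rfloor .$$
If $\bar\alpha=\alpha$, the two sets of links are disjoint. If $\bar\alpha=u/\beta$, the two sets of slots are disjoint. This proves the claim.

The law of $J$ does not depend on $s$. The average of $\mathbb EY(s+J,s+J+U]$ over $1\le s\le T$ therefore tends to $U\bar Y$. On the right side of (8), Lemma 3(c) bounds the first two centred capacities by $h$ w.o.p., for all values of $J$ at once. Lemma 4 bounds the third. We obtain

$$U\bar X-n_2\bar R'\le CuL-(1-o(1))\,\sigma\big((\theta-2\epsilon)L\big)^{1/3}(\ell/4)^{2/3}. \tag{9}$$

It remains to remove the term in $\bar R'$.

*General policies.* Here $y=y^\star$. A timely packet that is not committed must cross the last $L-i_0$ links within a fixed window of $D-\lfloor\beta i_0\rfloor+n_1$ slots. By (1), this number is
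$$(L-i_0)/p-\epsilon(\beta-1/p-\epsilon)L+O(1).$$
The fastest possible crossing takes a sum of $L-i_0$ independent geometric variables with mean $1/p$. Thus $\bar R'$ is exponentially small in $L$.

*EDF policies.* Here $y=0$. We claim that w.o.p.

$$X(s,s+U]+R'(s,s+n_1]\le CuL+h. \tag{10}$$

If $R'(s,s+n_1]=0$, this follows from Lemmas 1(a) and 3(c). Otherwise some timely packet in $(s,s+n_1]$ has not crossed link $i_0$ by wave time $s-n_1$. Under EDF, no younger packet has done so either. The timely packets from $(s+n_1,s-n_1+U]$ cross link $L$ by wave time $s-n_1$, so the same two lemmas bound their number by $Cu(L-i_0)+h$. The left side of (10) is then at most $3n_1+Cu(L-i_0)+h$. Since $3n_1\le Cu\,i_0$ for small $\epsilon$, the claim follows.

Averaging (10) gives $U\bar X+n_1\bar R'\le CuL+h+o(1)$. Multiply this by $n_2/n_1=o(1)$ and add it to (9). The terms in $\bar R'$ cancel.

In both cases $\bar X\le C-(1-o(1))\kappa(\theta-2\epsilon)^{1/3}(\ell/L)^{2/3}$. Let $\epsilon\to0$. ∎

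## VII. The Standby Policy

Fix a small $\epsilon>0$. Put $r=L^{-1/3}/\ell$, so that $rw=L^{1/3}$, and let

$$j_0=\lfloor(1-2\epsilon)yL\rfloor,\qquad j_1=j_0+\lfloor(1-2\epsilon)\bar\alpha L\rfloor,\qquad j_2=\lfloor(1-\epsilon)L\rfloor,$$

$$H=(1+\epsilon)\,\sigma\big((\theta+\epsilon)L\big)^{1/3}(\ell/4)^{2/3},\qquad H'=3\sigma(L-j_2)^{1/3}\ell^{2/3},\qquad\Delta=\frac{H+H'+2h}{uL}.$$

The policy aims at the rate $C-\Delta$. It runs in frames of $L^2$ slots. At the end of a frame all packets are dropped and the clock restarts. No node idles while it holds a packet.

**The source.** Packet $t$ is *regular* if $\lfloor(C-r)t\rfloor$ increases at $t$. An evenly spaced subset of the other packets, numbering $2rt+O(1)$ up to slot $t$, are *standby* packets. The rest are dropped. Nodes $1,\dots,j_0$ transmit their oldest regular packet, or their oldest standby packet if they have no regular one. All later nodes transmit their oldest packet.

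**The gate** is node $j_0+1$. Let $V_j[s]$ be the number of packets that would have crossed link $j$ by wave time $s$ if the route carried only the regular packets and dropped none. Their shortfall is

$$\xi_j(s)=(C-r)s+Cuj-V_j[s].$$

Let $K=\lfloor L^{1/3}/\ell^4\rfloor$ and $B=uL/K$. Put $W_k=0$ for $k\le2K$, and for $k>K$ put

$$W_{k+K}=(W_k+\zeta_k-h)^+,\qquad\zeta_k=\max_{|s-kB|\le2B}\xi_{j_1}(s). \tag{11}$$

Let $W(\cdot)$ be the piecewise linear function with $W(kB)=W_k$, and define the quota

$$P(s)=(r-\Delta)(s-2uL)^+-W(s).$$

The gate keeps all regular packets. It keeps a standby packet that crosses link $j_0$ at wave time $s$ if fewer than $P(s)$ standby packets have been kept so far, and drops it otherwise. A shortfall observed on wave $s$ thus lowers the quota near $s+uL$, where the last packets that must overtake that wave are generated.

**The guard** is node $j_2+1$. Suppose packet $t$ crosses link $j_2$ at wave time $s'$. The guard keeps it if and only if the following holds for every $s$ with $-2\beta L\le s<s'$: the number of packets kept by the guard that crossed link $j_2$ after wave time $s$, counting this one, is at most

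$$Cd+Cu(L-j_2)+c\varphi(d)-H',\qquad d=t-U-s. \tag{12}$$

This policy has range $\alpha$. Indeed, $P(s)$ uses $\xi_{j_1}$ only up to wave time $s+3B-uL$. Since $\beta(j_1-j_0)\le(1-2\epsilon)uL$, that slot precedes wave time $s$ at link $j_0$. Moreover $j_1\le j_0+\alpha L$.

If $\alpha=0$, then $j_1=j_0$, and we let the gate use its own count of regular arrivals for $V_{j_0}$. The two agree as long as no packet has expired, and the policy is then local. If $y=0$, the gate is the source and the policy is an EDF policy.

### A. The Effect of a Thin Stream

We analyze one frame as though it never ended and packets never expired. We shall find an event of high probability on which no packet of the frame outlives its deadline. On that event the analysis describes the true system until the frame ends.

By Lemma 1(b), only $O(L^2)$ wave times are relevant. Let $\mathcal G_0$ be the event that Lemma 3(b)–(e) hold for all relevant indices, with $\delta=\epsilon(\gamma-1/p)/2$ in (d). It holds w.o.p.

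**Lemma 6.** *Let $i<j$ belong to $\{0,j_0,j_1,j_2\}$. On $\mathcal G_0$ the following hold.*

*(a) $\xi_j(s)\le2\lambda$ for all $s$. For $s\ge0$ we have $\xi_j(s)\ge-h$ and*

$$\xi_j(s)=\max_{|s'-s|\le w}\{\xi_i(s')-F_{ij}(s',s)\}+O(L^{1/3}). \tag{13}$$

*(b) Suppose that, in Lemma 1(b), $N_i[s]=V_i[s]+A(s)$, where $|A(s')-A(s)|\le2r|s'-s|+O(L^{1/3})$. Then for $s\ge0$,*
$$N_j[s]=V_j[s]+A(s)+O(L^{1/3}).$$

*Proof.* In wave time, (3) reads

$$N_j[s]=(C-r)s+Cuj+\min_{s'}\{r(s-s')-\xi_i(s')+A(s')+F_{ij}(s',s)\}, \tag{14}$$

and $A=0$ gives $V_j[s]$. We have $\xi_0\le1$ everywhere and $\xi_0(s)\ge0$ for $s\ge0$. Take $i=0$ and $A=0$. Lemma 3(b) gives
$$\xi_j(s)\le1+\lambda+\max_d\big(r|d|-c\varphi(d)\big)\le2\lambda .$$
The choice $s'=s$ and Lemma 3(c) give $\xi_j(s)\ge-h$ for $s\ge0$.

Now take any $i$ and $A$ as in the statement, and let $s\ge0$. Comparing a minimizer $s'=s+d$ in (14) with $s'=s$ gives $c\varphi(d)\le3r|d|+5\lambda$. Hence $|d|\le w$. On this range both $r|d|$ and $A(s')-A(s)$ are $O(L^{1/3})$, which proves (13) and (b). ∎

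**Lemma 7.** *W.o.p. $W_k\le L^{1/3}\ell^2$ for all relevant $k$.*

*Proof.* If $j_1=0$, then $W=0$. Otherwise, (13) and Lemma 3(e) give $\zeta_k\le Z_k+O(L^{1/3})$ on $\mathcal G_0$. Here $Z_k$ is the maximum of $-F_{-m_0,\,j_1+m_0}(\bar s',\bar s)$ over the $\ell^{O(1)}$ pairs of grid points within $3B$ of $kB$.

The variable $Z_k$ depends on an interval of fewer than $2\beta L$ slots. With $n_0=\lceil2\beta/u\rceil$, the variables $Z_k,Z_{k+n_0K},Z_{k+2n_0K},\dots$ are therefore independent. By Lemma 3(a), $\mathbb E\exp(n_0Z_k/L^{1/3})\le\ell^{O(1)}$. Hölder's inequality over the residue classes of $i$ modulo $n_0$ now gives

$$\mathbb E\exp\Big(L^{-1/3}\sum_{i=1}^n(Z_{k-iK}-h/2)\Big)\le\big(\ell^{O(1)}e^{-\sqrt\ell/2}\big)^n\le1 .$$

Each of these sums thus exceeds $L^{1/3}\ell^2$ with probability at most $e^{-\ell^2}$. By (11), $W_k$ is either zero or one of the sums $\sum_{i=1}^n(\zeta_{k-iK}-h)$. A union bound over $k$ and $n$ completes the proof. ∎

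Let $\mathcal G$ be the part of $\mathcal G_0$ on which the bound of Lemma 7 holds and, for all relevant $s,s'$,

$$F_{j_2L}(s,s')\ge c\varphi(s'-s)-H'. \tag{15}$$

By (7), each of the $O(L^4)$ pairs violates (15) with probability $O(L^{-6})$. So $\mathbb P(\mathcal G)=1-O(L^{-2})$.

### B. Catching Up

A standby packet reaches the gate far behind the regular packets of its own age. We show that it regains its place before the guard. Let $n(t)$ be the number of packets among $1,\dots,t$ that the gate keeps, and let $N[s]$ be the number of packets that have crossed link $j_2$ by wave time $s$.

**Lemma 8.** *On $\mathcal G$ the following hold.*

*(a) $n(t)=(C-r)t+P(t)+O(L^{1/3})$, and for all $s$,*

$$n(t)-N[s]\le(C-r)(t-s)-Cuj_2+\xi_{j_2}(s)+P(t)-P(s)+O(L^{1/3}). \tag{16}$$

*(b) Packets cross link $j_2$ in their order of generation. Packet $t$, if kept by the gate, does so by wave time $t-uj_2+o(L)$. For $t\ge uL$ it does so at wave time $t-uj_2+o(L)$.*

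*(c) No packet expires, and every packet kept by the guard is timely.*

*Proof.* (a) Apply Lemma 6(b) from link 0 to link $j_0$, with $A$ counting the standby packets. Since regular packets have priority, $2rs+O(L^{1/3})$ standby packets have crossed link $j_0$ by wave time $s\ge0$. This is also true, trivially, when $j_0=0$. Standby packets keep their order among themselves. Hence standby packet $t$ crosses link $j_0$ by wave time $t+O(w)$. If it is kept, it crosses at a positive wave time, which is then within $O(w)$ of $t$.

The slope of $W$ is $O(r/\ell)$ by Lemma 7, and $\Delta=o(r)$. So the slope of $P$ lies in $[0,2r]$. Let $A(s)$ now count the standby packets kept by wave time $s$. Then $A(s)\le P(s)+1$. For $s\ge0$, let $s'$ be the last wave time in $[0,s]$ with $A(s')\ge P(s')$. All standby packets arriving in $(s',s]$ are kept, so
$$A(s)\ge P(s')+2r(s-s')-O(L^{1/3})\ge P(s)-O(L^{1/3}).$$
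Thus $A=P+O(L^{1/3})$. Together with the crossing times above, this gives the formula for $n(t)$.

Lemma 6(b), applied from $j_0$ to $j_2$, gives $N[s]=V_{j_2}[s]+P(s)+O(L^{1/3})$ for $s\ge0$. For $s<0$ we have $N[s]\ge V_{j_2}[s]$ by (3), and $P(s)=0$. This proves (16), with equality when $s\ge0$.

(b) By (16) and Lemma 6(a), $N$ reaches $n(t)$ by wave time $t-uj_2+o(L)$. If $t\ge uL$, the equality case shows that it does so at that wave time, up to $o(L)$. It remains to show that the first $n(t)$ packets to cross link $j_2$ are those generated by slot $t$. Call these kept packets *old*.

A regular packet is never overtaken by a younger packet. This settles the case $t<uL$, in which all old packets are regular. If $y=0$, no overtaking occurs at all. So let $y=y^\star$ and $t\ge uL$, and let $\tau=t+\gamma j_2+o(L)$ be the slot in which $N$ reaches $n(t)$.

Old packets have priority from the gate on. By (3), it suffices to show for every slot $\tau'$ that

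$$\#\{\text{old packets across link }j_0\text{ by }\tau'\}+S_{j_0j_2}(\tau',\tau)\ge n(t). \tag{17}$$

This is clear if all old packets have crossed by $\tau'$. If no younger kept packet has crossed, it follows from (3) for the class of all kept packets.

In the remaining case, every missing old packet has been overtaken, and so is a standby packet. By the crossing times in (a), $t<\tau'\le t+\beta j_0+O(w)$, and only $O(rL)=o(L)$ old packets are missing. By the definition of $y^\star$,

$$\tau-\tau'\ge\gamma j_2-\beta j_0-o(L)=\frac{j_2-j_0}{p}+\epsilon\Big(\gamma-\frac1p\Big)L-o(L).$$

Lemma 3(d) gives $S_{j_0j_2}(\tau',\tau)\ge\delta'L$, which proves (17).

(c) Standby packets reach the gate by age $\beta j_0+O(w)$, which is less than $D$ by (1). Packets kept there reach the guard by age $\gamma j_2+o(L)<D$.

Let the guard keep packet $t$, and suppose it has then kept $n'$ packets in all. By (b), these have priority on the last $L-j_2$ links. Apply (3) to them at wave time $t-U$ at link $L$. The terms with $s$ before the arrival of packet $t$ are at least $n'$, by (12) and (15). The other terms are at least $n'$ because capacities are nonnegative. So packet $t$ is timely. ∎

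### C. Losses at the Guard

**Lemma 9.** *The standby policy has throughput at least $C-\Delta-o(L^{-2/3})$.*

*Proof.* Work on $\mathcal G$, and suppose the guard drops a packet $t\ge4uL$. Take an $s$ at which the bound (12) is exceeded. Let $M$ be the number of earlier packets that crossed link $j_2$ after wave time $s$ and were dropped. By Lemma 8(b), $n(t)-N[s]-M$ exceeds (12). Insert (16), and use $t-s=d+U$ and
$$P(t)-P(s)\le(r-\Delta)(t-s)+W(s)-W(t).$$
This gives

$$M+c\varphi(d)\le\Delta|d|-H-2h+\xi_{j_2}(s)+W(s)-W(t)+O(L^{1/3}). \tag{18}$$

By Lemmas 6(a) and 7, the right side is at most $\Delta|d|+2L^{1/3}\ell^2$. Therefore

$$s=t-uL+O(w),\qquad M=O(L^{1/3}\ell^2). \tag{19}$$

In particular $s\ge2uL$, $\Delta|d|=O(L^{1/3})$ and $W(t)=W(s+uL)+O(L^{1/3})$.

Let $kB\le s<(k+1)B$. Since $w\le B$, the recursion (11) gives

$$W(s+uL)-W(s)\ge\min(\zeta_k,\zeta_{k+1})-h\ge\max_{|s'-s|\le w}\xi_{j_1}(s')-h .$$

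Insert this and (13), with $(i,j)=(j_1,j_2)$, into (18). The observed shortfall $\xi_{j_1}$ cancels, and we find an $s'$ within $w$ of $s$ such that $F_{j_1j_2}(s',s)\le-H-h+O(L^{1/3})$. By Lemma 3(e),

$$F_{j_1-m_0,\,j_2+m_0}(\bar s',\bar s)\le-H. \tag{20}$$

Divide the generation times from $4uL$ to $L^2$ into $O(L)$ intervals of length at most $\epsilon uL/2$. By (19), each interval gives rise to a deterministic set of $O(L^{1/3}\ell^4)$ possible grid pairs in (20). Since $j_2-j_1+2m_0\le(\theta+\epsilon)L$, the bound (7) shows that each pair satisfies (20) with probability at most $2L^{-(1+\epsilon)/3}$. So the probability that $\mathcal G$ holds and the guard drops a packet of a given interval is $O(L^{-\epsilon/3}\ell^4)$.

If this happens, let $t$ be the last packet of the interval to be dropped. By Lemma 8(b), the earlier packets of the interval cross link $j_2$ at wave times at least $t-uL+\epsilon uL/2-o(L)$, which is after $s$. The guard therefore drops at most $M+1=O(L^{1/3}\ell^2)$ packets of the interval.

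The expected number of packets dropped by the guard on $\mathcal G$ is thus
$$O(L)+O\big(L^{(4-\epsilon)/3}\ell^6\big)=o(L^{4/3}).$$
By Lemma 8(a), $n(L^2-D)=(C-\Delta)L^2-O(L)$. By Lemma 8(c), all of these packets except those dropped by the guard are delivered on time within the frame. The complement of $\mathcal G$ costs $O(1)$ packets in expectation. Dividing by $L^2$ proves the lemma. ∎

## VIII. Solution of the Hard-Constrained Problem

**Theorem 1.** *Fix $p\in(0,1)$, $\gamma>1/p$ and $\alpha\in[0,1]$. For the route of Section II, as $L\to\infty$,*

$$q_\alpha(L)=C-(1+o(1))\,\kappa\Big(\frac p{2p-C}-\bar\alpha\Big)^{1/3}\Big(\frac{\log L}L\Big)^{2/3},$$

$$q^{\rm EDF}_\alpha(L)=C-(1+o(1))\,\kappa\,(1-\bar\alpha)^{1/3}\Big(\frac{\log L}L\Big)^{2/3},$$

*where $\bar\alpha=\min\{\alpha,\,1-\gamma/\beta\}$. For $\alpha=0$, both statements remain true if only local policies are allowed.*

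*Proof.* Lemma 5 gives the upper bounds. The standby policy belongs to the required class, and

$$\Delta=\Big((1+\epsilon)\,\kappa\,(\theta+\epsilon)^{1/3}+\frac{3\sigma\epsilon^{1/3}}u+o(1)\Big)\Big(\frac\ell L\Big)^{2/3}.$$

Lemma 9 therefore gives the lower bounds as $\epsilon\to0$. ∎

By (1), the theorem gives

$$\lim_{L\to\infty}\frac{C-q_0(L)}{C-q_1(L)}=(p\beta)^{1/3}>1 .$$

This is the price of decentralization. Here $p$ is the speed of a lone packet and $1/\beta$ is the speed of a wave.

Three further conclusions hold to this order. Information from upstream adds nothing to purely local information. Seeing farther than $(1-\gamma/\beta)L$ links downstream adds nothing either. Finally, for every fixed range, EDF is strictly suboptimal once $L$ is large, however it drops packets.

### A. An Example

Take $p=1/2$ and $\gamma=3$. The relaxed throughput tends to $1/2$, while $C=1/4$. We have $\beta=5$, $u=2$, $y^\star=1/3$ and $\kappa=(9/2048)^{1/3}$. The gate sits just short of one third of the way along the route. The coefficients of $(\log L/L)^{2/3}$ are as follows.

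| | Decentralized | Centralized |
|---|---|---|
| EDF with optimal dropping | 0.164 | 0.138 |
| Any service order | 0.143 | 0.105 |

These are limiting constants. The error terms in our proofs decay slowly, and we make no claim about routes of moderate length.

## IX. Conclusions

We have found the optimal timely throughput of a single flow on a long route of identical unit-capacity links, up to and including its second-order term. Decentralization is free under the average constraint of [1]. Under the hard constraint it remains free to first order, but multiplies the second-order loss by $(p\beta)^{1/3}$. The loss is governed by how late a policy can commit to its packets, and low-priority packets let it commit later than EDF can.

Our local policy needs two nodes to remember their own histories. We do not know whether the same constant can be attained when relays use only the times-till-deadline of the packets they currently hold, as in [1]. Larger capacities, unequal links and several flows also remain open.
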